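# A SHORT PROOF OF THE CHARACTERIZATION OF MULTIPLICATIVE $R_\#$-OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $A\in\mathbb{R}^{n\times n}$, let $M_A(X)=AXA^T$ act on the real symmetric matrices. Sivakumar proved the equivalence of three statements: the homogeneous semidefinite linear complementarity problem for $M_A$ has no nonzero solution in the range of $M_A$; the equation $XAX=0$ has no nonzero symmetric solution with range in $R(A)$; and $A$ is positive or negative definite on $R(A)$. We give a shorter proof, based on one trace identity, which also covers the version for $R(A^T)$. We also simplify the proofs of his sufficient conditions for a matrix with a proper splitting to be an $R_\dagger$-matrix or an $R_\#$-matrix, and remove two hypotheses from each.

**Keywords:** $R_0$-matrix; semidefinite linear complementarity problem; multiplicative transformation; proper splitting.

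**MSC:** 90C33; 15A09

## 1. INTRODUCTION

Given $A\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, a solution of the linear complementarity problem $LCP(A,q)$ is a vector $x\ge0$ with $Ax+q\ge0$ and $x^T(Ax+q)=0$. The $R_0$-matrices are those for which $LCP(A,0)$ has no nonzero solution; see [5]. Sivakumar [10] adapted this notion to singular matrices by excluding nonzero solutions only from the range of $A$ or from the range of $A^T$. This gives the $R_\#$-matrices and the $R_\dagger$-matrices. He also introduced their counterparts for the semidefinite problem studied in [7].

The main theorem of [10], Theorem 4.16, characterizes the matrices $A$ for which $M_A(X)=AXA^T$ is an $R_\#$-operator. It extends part of a theorem of Bhimashankaram, Parthasarathy, Murthy and Murthy [4] to the singular case. The $R_\#$-property was studied further in [8]. Other complementarity properties of $M_A$ are treated in [1] for normal $A$ and in [11] for $A$ of rank one.

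In this article, we give a simpler proof of that theorem. The idea is that the substitution $X=Z^2$ turns the complementarity condition for $M_A$ into the equation $ZAZ=0$. The proof is given in Theorem 4.6, and it yields Theorems 4.16 and 4.20 of [10] together (Corollary 4.7). Remark 4.8 compares it with the original and identifies the steps that are borrowed. Before that, in Theorem 3.2, we treat the two principal results of [10] on the classical problem, where a one-line identity replaces an infinite series. No result of [10] is used in our proofs.

## 2. PRELIMINARIES

We write $R(B)$ and $N(B)$ for the range and the null space of a real matrix $B$. We write $\|B\|^2=tr(BB^T)$ for the sum of the squares of its entries, and $\rho(B)$ for its spectral radius when it is square. The notation $B\ge0$ is entrywise.

The space of real symmetric $n\times n$ matrices is denoted by $S^n$, and $X\succeq0$ means that $X\in S^n$ is positive semidefinite. Diagonalizing such an $X$ and taking square roots of its eigenvalues gives $Z\in S^n$ with $Z^2=X$ and $R(Z)=R(X)$.

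A matrix $A\in\mathbb{R}^{n\times n}$, not necessarily symmetric, is *positive definite on a subspace* $W$ if $x^TAx>0$ for all nonzero $x\in W$. It is *negative definite on* $W$ if $-A$ is positive definite on $W$. Both conditions hold vacuously for $W=\{0\}$. It is *strictly copositive* if $x^TAx>0$ for all nonzero $x\ge0$.

The remaining notions are needed only in Section 3. A decomposition $A=U-V$ is a *proper splitting* [3] if $R(U)=R(A)$ and $N(U)=N(A)$. The Moore-Penrose inverse and the group inverse of $U$ are denoted by $U^\dagger$ and $U^\#$. We use the following standard facts [2]:

- $U^\dagger Ux=x$ for all $x\in R(U^T)$.
- $U^\#$ exists if and only if $R(U)\oplus N(U)=\mathbb{R}^n$, and then $U^\#Ux=x$ for all $x\in R(U)$.

## 3. PROPER SPLITTINGS AND THE $R_0$-PROPERTY

**Definition 3.1.** ([10]) *A matrix $A\in\mathbb{R}^{n\times n}$ is an $R_\dagger$-matrix if $LCP(A,0)$ has no nonzero solution in $R(A^T)$. It is an $R_\#$-matrix if $LCP(A,0)$ has no nonzero solution in $R(A)$.*

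Theorem 3.7 of [10] is part (a) below with the additional hypotheses $U^\dagger\ge0$ and $\rho(U^\dagger V)<1$. Theorem 3.8 of [10] is part (b) with the corresponding hypotheses on $U^\#$. The proof there, adapted from Gowda and Parthasarathy [6], expands the generalized inverse of $A$ in a Neumann series. We keep its last step, the use of strict copositivity, and dispense with the series.

**Theorem 3.2.** *Let $A=U-V$ be a proper splitting of $A\in\mathbb{R}^{n\times n}$.*

*(a) If $U^\dagger V\ge0$ and $U^\dagger$ is strictly copositive, then $A$ is an $R_\dagger$-matrix.*

*(b) If $A^\#$ exists, then so does $U^\#$. If, further, $U^\#V\ge0$ and $U^\#$ is strictly copositive, then $A$ is an $R_\#$-matrix.*

*Proof.* Since $U$ and $A$ have the same range and null space, $R(U^T)=R(A^T)$, and $U^\#$ exists whenever $A^\#$ does. Put $G=U^\dagger$, $W=R(A^T)$ in case (a), and $G=U^\#$, $W=R(A)$ in case (b). Let $x\in W$ solve $LCP(A,0)$ and put $y=Ax\ge0$. Then $x=GUx=Gy+GVx$, so that
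$$0=y^Tx=y^TGy+y^T(GV)x\ \ge\ y^TGy .$$
Strict copositivity gives $y=0$. Hence $x\in N(A)=N(U)$ and $x=GUx=0$. □

Both of the discarded hypotheses can fail while the remaining ones hold.

**Example 3.3.** Let
$$G=\begin{pmatrix}1&1&-1\\1&1&-1\\-1&-1&2\end{pmatrix},\qquad U=G^\dagger,\qquad V=2U,\qquad A=-U.$$
The splitting $A=U-V$ is proper, and $U^\dagger=U^\#=G$ by symmetry. Since $x^TGx=(x_1+x_2-x_3)^2+x_3^2$, the matrix $G$ is strictly copositive. Also, $GV=2GG^\dagger$ is twice the orthogonal projection onto $R(G)=\{x:x_1=x_2\}$, so $GV\ge0$. Thus Theorem 3.2 applies, although $G$ has negative entries and $\rho(GV)=2$.

## 4. THE MULTIPLICATIVE TRANSFORMATION

For a linear map $T:S^n\to S^n$, a solution of $SDLCP(T,0)$ is a matrix $X\succeq0$ with $T(X)\succeq0$ and $tr(XT(X))=0$. The adjoint of $T$ for the trace inner product is denoted by $T^T$.

**Definition 4.4.** ([10]) *The map $T$ is an $R_0$-operator relative to a subspace of $S^n$ if that subspace contains no nonzero solution of $SDLCP(T,0)$. When the subspace is $R(T)$, we call $T$ an $R_\#$-operator. When it is $R(T^T)$, we call $T$ an $R_\dagger$-operator.*

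The following computation describes all solutions of $SDLCP(M_A,0)$.

**Lemma 4.5.** *Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times k}$. Then $BB^T$ solves $SDLCP(M_A,0)$ if and only if $B^TAB=0$.*

*Proof.* Both $X=BB^T$ and $M_A(X)=(AB)(AB)^T$ are positive semidefinite, and
$$tr(XM_A(X))=tr\big((B^TAB)(B^TA^TB)\big)=\|B^TAB\|^2. \qquad □$$

In [10], complementarity is also written as $XM_A(X)=0$. The lemma holds equally with that convention, because $B^TAB=0$ gives $XM_A(X)=B(B^TAB)B^TA^T=0$.

We now prove the main theorem. Theorem 4.16 of [10] is the case $C=A$; allowing an arbitrary $C$ does not lengthen the proof.

**Theorem 4.6.** *For $A,C\in\mathbb{R}^{n\times n}$, the following are equivalent:*

*(a) $M_A$ is an $R_0$-operator relative to $R(M_C)$.*

*(b) If $Z\in S^n$, $R(Z)\subseteq R(C)$ and $ZAZ=0$, then $Z=0$.*

*(c) $A$ is positive definite on $R(C)$ or negative definite on $R(C)$.*

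*Proof.* $(c)\Rightarrow(b)$: Each column $z$ of $Z$ lies in $R(C)$, and $z^TAz$ is a diagonal entry of $ZAZ=0$. So $z=0$.

$(b)\Rightarrow(a)$: Let $X=CYC^T$ be a solution, and write $X=Z^2$ with $Z\in S^n$ and $R(Z)=R(X)\subseteq R(C)$. Lemma 4.5 gives $ZAZ=0$. So $Z=0$, and $X=0$.

$(a)\Rightarrow(c)$: If (c) fails, there are nonzero $u,v\in R(C)$ with $u^TAu\le0\le v^TAv$. Replacing $v$ by $-v$ if necessary, we may assume that the segment from $u$ to $v$ avoids $0$. By continuity, it contains a vector $x=Cp\ne0$ with $x^TAx=0$. By Lemma 4.5, $xx^T=M_C(pp^T)$ is a nonzero solution, so (a) fails. □

The two characterizations in [10] are special cases.

**Corollary 4.7.** (Theorems 4.16 and 4.20, [10]) *Let $A\in\mathbb{R}^{n\times n}$. The following are equivalent:*

*(a) $M_A$ is an $R_\#$-operator.*

*(b) The only $X\in S^n$ with $XAX=0$ and $R(X)\subseteq R(A)$ is $X=0$.*

*(c) $A$ is positive definite on $R(A)$ or negative definite on $R(A)$.*

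*The same equivalence holds with $R_\dagger$ in place of $R_\#$ and $R(A^T)$ in place of $R(A)$.*

*Proof.* Take $C=A$ for the first assertion. For the second, take $C=A^T$ and note that $M_A^T=M_{A^T}$, since $tr(YAXA^T)=tr(A^TYAX)$. □

The choice $C=I$ gives the corresponding characterization of the ordinary $R_0$-property of $M_A$.

**Remark 4.8.** The proof in [10] is already elementary. The present one is simpler in three respects.

1. In [10], the implication $(b)\Rightarrow(a)$ starts from $XAXA^T=0$. It passes from (b) to (c), uses definiteness to obtain $XA^T=0$, deduces $XAX=0$, and then returns to (b). Here the complementarity condition for $X=Z^2$ is itself the equation in (b), so the implication is a substitution.
2. The four implications of [10] become a cycle of three. The separate proof of $(a)\Rightarrow(b)$ disappears, and one rank-one matrix is constructed and tested instead of two.
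3. The continuity step uses weak inequalities. It therefore includes forms that are semidefinite but not definite on $R(A)$, a case that the strict inequalities in [10] leave to the reader.

The rank-one test, the continuity argument and the substance of $(c)\Rightarrow(b)$ come from [10]. Writing a positive semidefinite variable as a square is a standard device (see, for example, [9]), as is the trace computation in Lemma 4.5. Our contribution is their use to shorten this proof. The proof in [10] is the only earlier proof of Corollary 4.7 known to us. We have not had access to the full texts of [4] and [8], so the comparison above does not extend to any argument given there.
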